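# The Controllability Constant in Data-Driven MPC: Hardness and the Benefit of Overestimating the Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constraint tightening of Berberich, Köhler, Müller and Allgöwer for data-driven model predictive control (MPC) depends on a controllability constant $\Gamma$. It is computed by vertex enumeration on a window of $n$ steps, where $n$ is the system order. The scheme also admits longer windows, and we ask how much longer the window must be to make the computation tractable. For noise-free, persistently exciting data, we show that a least-squares computation on the doubled window gives a valid constant of at most $4\pi\sqrt{mp}\,\Gamma$, for $m$ inputs, $p$ outputs and any order. Any enlargement by a fixed fraction gives an order-independent factor. In contrast, if only $n^{1-\varepsilon}$ steps are added, for fixed $\varepsilon>0$, then finding a valid constant within any fixed factor of $\Gamma$ is NP-hard, even for stable systems with one input and two outputs. With one input and one output, it is NP-hard for every factor below $\pi/2$.

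## I. Introduction

Data-driven MPC predicts the behavior of an unknown linear system from a single recorded trajectory [2]–[4]. The scheme in [1] guarantees output constraints under measurement noise by tightening them. The tightening involves a constant $\Gamma$, which bounds the $1$-norm of a deadbeat input in terms of the peak of the free response. In [1], and again in [5], $\Gamma$ is found by enumerating the vertices of a polytope, at a cost exponential in the order $n$. It is also noted in [1] that $n$ may be replaced by any upper bound.

This paper connects these two observations. *Can one overestimate the order on purpose to obtain a good constant cheaply, and by how much must one overestimate it?* We call the number of added steps the padding. For fixed numbers of inputs and outputs, we prove that linear padding suffices for a constant factor (Theorem 4). We also prove that padding $n^{1-\varepsilon}$ does not suffice unless P = NP, already for one input and two outputs (Theorem 12). In particular, $\Gamma$ itself has no efficient constant-factor approximation in that case, and it is NP-hard to compute even for single-input single-output (SISO) systems.

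The closest earlier results concern general operator norms. Norm maximization over polytopes is NP-hard [6], as is computing the $\infty\to1$ norm of a matrix [7]. The latter can be approximated within Grothendieck's constant $K_G<1.783$ [8]. It is NP-hard to approximate below $\pi/2$ [9], and Unique-Games-hard below $K_G$ [10]. The semidefinite bound of [11, Theorem 3.1] applies to $\Gamma$ and gives the factor $3\sqrt{\ln(4nm)\ln(4np)}$, which grows with $n$. Hardness of a different constant arising in MPC is shown in [12].

The known lower bounds for operator norms use unstructured matrices. A system with a fixed number of channels has only $O(n)$ parameters, and its time invariance must be respected by any reduction. Our upper bound exploits this invariance, while our lower bound encodes hard instances in spite of it.

Section II introduces the setting. Section III presents the least-squares estimate and its guarantee, and Section IV proves the hardness results. An example and conclusions follow in Sections V and VI.

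## II. Setting

We write $y_{[a,b]}$ for a stacked window of a sequence, $M^\dagger$ for the Moore–Penrose inverse, and $H_L(u)$ for the Hankel matrix of $u$ with $L$ block rows. The sequence $u$ is persistently exciting of order $L$ if $H_L(u)$ has full row rank. Polynomials are identified with their coefficient vectors and act on sequences by $(g\star y)_t=\sum_k g_ky_{t+k}$. Thus $gh\star y=g\star(h\star y)$.

We consider a minimal system
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t$$
of order $n$, with $m$ inputs and $p$ outputs. For a window length $\ell\ge n$, let $\Phi_\ell$ have block rows $C,CA,\dots,CA^{\ell-1}$, and let $\Psi_\ell=[B\ \ AB\ \cdots\ A^{\ell-1}B]$.

**Definition 1.** The controllability constant for the window $\ell$ is
$$\Gamma_\ell=\max_{\|\Phi_\ell x\|_\infty\le1}\ \min\{\|u\|_1: A^\ell x+\Psi_\ell u=0\}.$$

Here $u$ lists a deadbeat input in reverse time order. By minimality, $\Gamma_\ell$ is the smallest constant satisfying the controllability condition of [1, Section III-B] with $\ell$ in place of $n$. In particular, $\Gamma=\Gamma_n$. Appending a zero input shows that $\Gamma_{\ell+1}\le\Gamma_\ell$. Linear programming duality gives
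$$\Gamma_\ell=\max\{\zeta^\top A^\ell x:\ \|\Phi_\ell x\|_\infty\le1,\ \|\Psi_\ell^\top\zeta\|_\infty\le1\}.\tag{1}$$

**Definition 2.** A number $\hat\Gamma$ is a *$(c,s)$-estimate* if $\Gamma_{n+s}\le\hat\Gamma\le c\,\Gamma_n$.

The first inequality makes $\hat\Gamma$ a valid constant for the scheme with window $n+s$. The second compares it with the result of vertex enumeration at the true order. A $(c,0)$-estimate is an ordinary $c$-approximation, and by monotonicity it is a $(c,s)$-estimate for every $s$.

**Theorem 3** ([2]). *Let $(u^d,y^d)$ be a trajectory with $u^d$ persistently exciting of order $L+n$. Then the trajectories of length $L$ are exactly the pairs $(H_L(u^d)\alpha,H_L(y^d)\alpha)$, where $\alpha$ ranges over all real vectors.*

## III. A least-squares estimate

In this section, we define an estimate that can be computed from data by linear algebra (Section III-A). We then bound its conservatism (Section III-B).

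### A. Proposed estimate

Replacing both norms in Definition 1 by Euclidean norms gives
$$\gamma_\ell=\|\Psi_\ell^\dagger A^\ell\Phi_\ell^\dagger\|_2=\max\{\zeta^\top A^\ell x:\ \|\Phi_\ell x\|_2\le1,\ \|\Psi_\ell^\top\zeta\|_2\le1\}.\tag{2}$$
We propose the estimate $\bar\Gamma_\ell=\ell\sqrt{mp}\,\gamma_\ell$. It satisfies $\Gamma_\ell\le\bar\Gamma_\ell$, because $\|u\|_1\le\sqrt{m\ell}\|u\|_2$ and $\|y\|_2\le\sqrt{p\ell}\|y\|_\infty$.

To compute it, suppose that noise-free data are available with an input that is persistently exciting of order $3\ell+n$. Consider pairs of trajectories $(u,y)$ and $(\bar u,\bar y)$ on $[-\ell,2\ell-1]$ that agree before time $0$, where $u_{[0,\ell-1]}=0$ and $(\bar u,\bar y)$ vanishes from time $\ell$ on. By Theorem 3, these are linear conditions in terms of the data.

Let the columns of $\begin{bmatrix}Y\\U\end{bmatrix}$ span the resulting pairs $(y_{[0,\ell-1]},\bar u_{[0,\ell-1]})$, and set $U_0=U(I-Y^\dagger Y)$. The matrix $(I-U_0U_0^\dagger)UY^\dagger$ maps each free response to its least-energy deadbeat input, and its spectral norm is $\gamma_\ell$.

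### B. Approximation guarantee

**Theorem 4.** *For every minimal system, every $\ell\ge n$ and every $s\ge0$,*
$$\gamma_{\ell+s}\le2\sin\Big(\frac{\pi}{s+2}\Big)\Gamma_\ell.\tag{3}$$
*Consequently,*
$$\Gamma_{\ell+s}\le\bar\Gamma_{\ell+s}\le2\pi\sqrt{mp}\,\frac{\ell+s}{s+2}\,\Gamma_\ell .$$

*Proof.* Let $x,\zeta$ attain (2) for the window $\ell+s$. Put $\omega=\pi/(s+2)$. Define $\varphi_j=\sqrt{2/(s+2)}\sin((j+1)\omega)$ for $0\le j\le s$, and $\varphi_j=0$ otherwise. Then
$$\varphi_j=\varphi_{s-j},\qquad\sum_j\varphi_j^2=1,\qquad\sum_j\varphi_j\varphi_{j+1}=\cos\omega .$$
For $\theta$ uniform on $[0,2\pi]$, set
$$x(\theta)=\sum_j\varphi_je^{\mathrm ij\theta}A^jx,\qquad \zeta(\theta)=\sum_j\varphi_je^{\mathrm i(j-s)\theta}(A^\top)^j\zeta .$$
In the mean of $\zeta(\theta)^\top A^\ell x(\theta)$, only index pairs with sum $s$ survive. This mean is therefore $\zeta^\top A^{\ell+s}x$. Applying (1) to the real parts and to the imaginary parts gives
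$$\gamma_{\ell+s}\le2\Gamma_\ell\,\mathbb E\big[\|\Phi_\ell x(\theta)\|_\infty\|\Psi_\ell^\top\zeta(\theta)\|_\infty\big].\tag{4}$$

Let $y_k=CA^kx$ for $0\le k<\ell+s$, and $y_k=0$ otherwise. For $t\in\mathbb Z$, define $F_t=\sum_k\varphi_{k-t}e^{\mathrm ik\theta}y_k$. For $0\le t<\ell$, we have $F_t=e^{\mathrm it\theta}CA^tx(\theta)$. Since $F$ has finite support,
$$2\max_t\|F_t\|_2^2\le\sum_t\big|\|F_{t+1}\|_2^2-\|F_t\|_2^2\big|\le\sum_t\|F_{t+1}-F_t\|_2\|F_{t+1}+F_t\|_2 .$$
Parseval's identity gives $\mathbb E\sum_t\|F_{t+1}\pm F_t\|_2^2=(2\pm2\cos\omega)\|y\|_2^2$, and $\|y\|_2\le1$. By the Cauchy–Schwarz inequality, $\mathbb E\|\Phi_\ell x(\theta)\|_\infty^2\le\sin\omega$. The same argument applies to $\Psi_\ell^\top\zeta(\theta)$. Using Cauchy–Schwarz in (4) proves (3). ∎

Thus $\bar\Gamma_{2n}$ is a $(4\pi\sqrt{mp},n)$-estimate. More generally, padding $s\ge\delta n$ gives the factor $2\pi\sqrt{mp}\,(1+1/\delta)$. No stability or conditioning assumption is needed. The result is a finite-window counterpart of the known equivalence of cut norm and normalized spectral norm for translation-invariant matrices [13]. The padding supplies the room needed to filter a trajectory.

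**Remark 5.** Theorem 4 compares controllability constants only. A longer window also requires more data, a horizon of at least twice that window, and longer open-loop phases. The other constants of [1] must be recomputed as well. For the observability constants $\rho_k$ this is easy, since each is the maximum of $p$ linear programs.

## IV. Hardness for small padding

In this section, we show that the padding in Theorem 4 cannot be reduced to $n^{1-\varepsilon}$ by any efficient method, unless P = NP. Section IV-A realizes certain optimization problems over periodic sequences as controllability constants. Section IV-B proves that these problems are hard, and Section IV-C combines the two steps.

### A. Realization of periodic programs

We identify $\mathbb R^P$ with the $P$-periodic sequences. Polynomials of degree less than $P$ then correspond to circulant matrices.

**Definition 6.** A *periodic program* consists of a period $P$ and real polynomials $f,g_1,\dots,g_S,g'_1,\dots,g'_{S'}$ of degree less than $P$. Its value is $J^*=\max_{\xi\in\mathbb X}J(\xi)$, where
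$$\mathbb X=\Big\{\sum_ig_i\star y^i:\ y^i\in\mathbb R^P,\ \|y^i\|_\infty\le1,\ \|f\star y^i\|_\infty\le1\Big\},\qquad J(\xi)=\sum_{i,j}\|g_ig_j'\star\xi\|_1 .$$
The program is *plain* if $f=0$, $S'=1$ and $g'_1=1$. It has *size at most* $\lambda\in\mathbb N$ if $\lambda$ bounds $P$, $S$, $S'$ and the $1$-norms of all its polynomials.

For such a program, $\|\xi\|_1\le\lambda^3$ on $\mathbb X$, and $J$ is a seminorm with $J(\xi)\le\lambda^4\|\xi\|_1$.

For $\deg q<\deg a=n$, let $\operatorname{Bez}(a,q)$ be the $n\times n$ coefficient matrix of
$$\frac{a(z)q(w)-q(z)a(w)}{z-w},$$
with rows indexed by powers of $z$. The next lemma is a form of Barnett's factorization [14].

**Lemma 7.** *Suppose that $a(0)\ne0$ and that $a,q$ are coprime. Let $A$ be multiplication by $z$ on $\mathbb R[z]/(a)$, and let $B$ be the polynomial $1$. Let $C_0$ extract the coefficient of $z^{n-1}$, divided by the leading coefficient of $a$. With $C_1=C_0A^nq(A)^{-1}$, the system $(A,B,C_1)$ is minimal and $A^n=\operatorname{Bez}(a,q)\Phi_n$.*

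*Proof.* Reducing the defining quotient modulo $a(z)$ gives $\operatorname{Bez}(a,q)=q(A)\operatorname{Bez}(a,1)$. For $i<n$, comparison of leading coefficients shows that $C_0A^i\operatorname{Bez}(a,1)=C_0\operatorname{Bez}(a,z^i)$ is the coefficient vector of $w^i$. Hence $\Phi_n=\operatorname{Bez}(a,1)^{-1}A^nq(A)^{-1}$. This proves the identity and observability. Controllability follows from $\Psi_n=I$. ∎

In this realization, $\Psi_\ell u$ is the polynomial $u$ reduced modulo $a$.

**Proposition 8.** *Fix $\varepsilon\in(0,1)$. Consider a rational periodic program of size at most $\lambda$, with $\lambda$ sufficiently large. In time polynomial in $\lambda$ and the input length, one can construct a rational, minimal, Schur stable system with $m=1$ and $p=2$ such that*
$$J^*-O(1/\lambda)\le\Gamma_{n+s}\le\Gamma_n\le J^*+O(1/\lambda),\qquad s=\lfloor n^{1-\varepsilon}\rfloor .$$
*If the program is plain, one can take $p=1$.*

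*Proof.* The idea is to store the sequences $y^i$ in widely separated parts of one free response.

**Step 1: Construction.** Let $R$ be the power of two in $[4\lambda^{16},8\lambda^{16})$, and set
$$\eta=\lambda^{-6},\qquad Q=\lambda^{20},\qquad\Delta'=PQ^{\lceil4/\varepsilon\rceil},\qquad\Delta=Q(RS'+1)\Delta'.$$
A Rudin–Shapiro polynomial with $R/2$ coefficients $\pm1$ has modulus at most $\sqrt R$ on the unit circle [15]. Appending its negative gives signs $r_1,\dots,r_R$ with $\sum r_k=0$ and $|\sum r_kz^k|\le2\sqrt R$ for $|z|=1$. Define
$$\tilde g_0=\eta,\qquad\tilde g_{(k-1)S+i}=r_kg_i/R,\qquad\tilde g_{RS+1}=4\eta,\qquad g=\sum_{i=0}^{RS+1}z^{i\Delta}\tilde g_i .$$
Define $\tilde g'_j$ and $g'$ in the same way from the $g'_j$, with spacing $\Delta'$.

On the unit circle, the middle terms of $g$ and of $g'$ sum to at most $2\lambda^2/\sqrt R\le\eta$ in modulus. Hence
$$g'=4\eta(z^{\Delta/Q}-\phi),\qquad\deg\phi<\Delta/Q,\qquad|\phi(z)|\le1/2\ \text{ for }|z|=1,\tag{5}$$
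and $g$ has an analogous form. By Rouché's theorem, all roots of $g$ and $g'$ lie in the open unit disc. Moreover, $g'=c_0+(z^P-1)\chi$ for a polynomial $\chi$, where $c_0=5\eta$. For a plain program, we instead take $g'=\tilde g'_0=1$, $c_0=1$ and $\chi=0$.

Now put
$$E=\frac1Q\sum_{k=0}^{Q-1}z^{kP},\qquad h=Egg',\qquad a=(z^P-1)h,\qquad a_1=(z^P-1)g.$$
The degree $n=QP+\deg g+\deg g'$ of $a$ satisfies $\Delta'\le n\le Q^3\Delta'$. Since $n^\varepsilon\ge Q^4$, we get $s\le\Delta'/Q$.

Apply Lemma 7 with $q=h/c_0+\delta_0$. Choose the rational number $\delta_0>0$ so that $a,q$ are coprime and the absolute entries of $\delta_0\operatorname{Bez}(a,1)$ sum to at most $1/\lambda$. Coprimality excludes at most $n$ values of $\delta_0$. Unless the program is plain, add a second output with row
$$C_2=C_1\big(f(A)+\kappa a_1(A)\big),\qquad\kappa=Q(1+\|\chi\|_1).$$
All these objects can be computed in polynomial time.

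The free responses of the first output are exactly the solutions of $a\star y=0$. The corresponding second output is $y'=(f+\kappa a_1)\star y$.

For $\xi\in\mathbb R^P$, write $\check\xi=\sum_{t=0}^{P-1}\xi_tz^{P-1-t}$. The matrix $\operatorname{Bez}(a,h)$ represents $h(z)h(w)(z^P-w^P)/(z-w)$. Lemma 7 therefore gives
$$A^nx=h\check\xi+\delta_0\operatorname{Bez}(a,1)y_{[0,n-1]},\qquad\xi=(h\star y)_{[0,P-1]}/c_0.\tag{6}$$

**Step 2: Cost of an input.** For every $\xi\in\mathbb R^P$, we claim that
$$\|hv\|_1\ge J(\xi)\quad\text{if }\deg v<P+s\text{ and }v\equiv z^s\check\xi\pmod{z^P-1},\tag{7}$$
$$\|h\check\xi\|_1\le J(\xi)+O(\lambda^{-4})\|\xi\|_1.\tag{8}$$

Each polynomial $E\tilde g_i\tilde g'_jv$ has degree less than $(Q+2)P+s\le\Delta'$. Their shifts by $i\Delta+j\Delta'$ thus have disjoint supports, and
$$\|hv\|_1=\sum_{i,j}\|E\tilde g_i\tilde g'_jv\|_1 .$$
Reduction modulo $z^P-1$ does not increase the $1$-norm, and it sends $E$ to $1$. The reduced $(i,j)$ term has norm $\|\tilde g_i\tilde g'_j\star\xi\|_1$. The terms coming from the original $g_i,g'_j$ sum to exactly $J(\xi)$, which proves (7). Those involving the added constants $\eta,4\eta$ contribute $O(\eta\lambda^2)\|\xi\|_1$.

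Finally, $\|(z^P-1)E\|_1=2/Q$. Hence every polynomial $b$ of degree less than $3P$ satisfies
$$\|Eb\|_1\le\|b\bmod(z^P-1)\|_1+4\|b\|_1/Q.$$
Taking $b=\tilde g_i\tilde g'_j\check\xi$ and summing proves (8).

**Step 3: Lower bound on $\Gamma_{n+s}$.** Let $\xi=\sum g_i\star y^i$ be optimal. Set $\tilde y^{(k-1)S+i}=r_ky^i$, and set $\tilde y^i=0$ for $i=0$ and $i>RS$. Define $\hat y_t=\tilde y^i_t$ on $[i\Delta,(i+\frac12)\Delta]$. On the following gap, use convex combinations of $\tilde y_t^i$ and $\tilde y_t^{i+1}$ with linearly varying weights. Then
$$\|\hat y\|_\infty\le1,\qquad\|f\star\hat y\|_\infty\le1+4\lambda^2/\Delta,\qquad(g\star\hat y)_t=\xi_t\quad(0\le t\le\Delta/2-P).$$
In particular, $a_1\star\hat y$ vanishes on $[0,\Delta/3]$.

Let $y$ solve $a_1\star y=0$ with the same first $\deg a_1$ values as $\hat y$. The two sequences agree up to time $\deg a_1+\Delta/3\ge n+s+P$. Since $a_1$ divides $a$, the sequence $y$ is the free response of some state $x$, and $y'=f\star y$. Thus $\|\Phi_{n+s}x\|_\infty\le1+4\lambda^2/\Delta$. Also, $g\star y$ is periodic and equals $\xi$, so $h\star y=c_0\xi$.

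Any input $u$ steering $x$ to zero in $n+s$ steps satisfies $u\equiv-z^sA^nx\pmod a$. By (6),
$$u+\delta_0z^s\operatorname{Bez}(a,1)y_{[0,n-1]}=-hv$$
for some $v$ as in (7). Hence $\|u\|_1\ge J^*-1/\lambda$. Since $J^*\le\lambda^7$, normalizing $x$ gives the lower bound.

**Step 4: Upper bound on $\Gamma_n$.** Let $\|\Phi_nx\|_\infty\le1$, and define $\xi$ by (6). The unique deadbeat input is $-A^nx$. By (6) and (8), it suffices to show that $\xi$ is within $O(\lambda^{-5})$ of $\mathbb X$ in the $1$-norm.

Let $\bar y=E\star y$. If the program is plain, then $\xi=(g\star\bar y)_{[0,P-1]}$. Otherwise, the sequence
$$e=\kappa a_1\star y=y'-f\star y$$
is bounded by $1+\lambda$ on $[0,n-P]$. The identity $h\star y=c_0\,g\star\bar y+\kappa^{-1}E\chi\star e$ then shows that $\xi$ is within $O(\lambda^{-12})$ of $(g\star\bar y)_{[0,P-1]}$.

We have $|\bar y_t|\le1$ for $t<\deg g+P$, and $|\bar y_{t+P}-\bar y_t|\le2/Q$ for $t<\deg g$. For $1\le i\le RS$, let $\tilde y^i$ now denote the periodic extension of $\bar y_{[i\Delta,i\Delta+P-1]}$. It differs from $\bar y$ by at most $2/Q$ on $[i\Delta,i\Delta+2P-1]$. The two constant terms of $g$ contribute at most $5\eta P$. Therefore
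$$\Big\|\xi-\sum_{i=1}^{RS}\tilde g_i\star\tilde y^i\Big\|_1=O(\lambda^{-5}).\tag{9}$$

If the program is not plain, we must still bound $f\star\tilde y^i$. With $\bar e=E\star e$, we have
$$f\star\bar y=E\star y'-\bar e,\qquad g'\star\bar e=\kappa a\star y=0.$$
By (5), $\bar e_{t+\Delta}=(\phi^Q\star\bar e)_t$ for $t\ge0$. Parseval's identity and Cauchy–Schwarz give $\|\phi^Q\|_1\le\sqrt\Delta\,2^{-Q}\le1/Q$ for large $\lambda$. Since $|\bar e_t|\le1+\lambda$ for $t<RS\Delta+P$, it follows that $|\bar e_t|\le(1+\lambda)/Q$ for $\Delta\le t<RS\Delta+P$. Hence $\|f\star\tilde y^i\|_\infty\le1+O(\lambda/Q)$.

The sum in (9) equals
$$\sum_{i=1}^Sg_i\star\Big(\frac1R\sum_{k=1}^Rr_k\tilde y^{(k-1)S+i}\Big).$$
By convexity and symmetry, it belongs to $(1+O(\lambda/Q))\mathbb X$. This proves the upper bound.

**Step 5: Stability.** All roots of $a$ lie in the closed unit disc. Replace $A$ by $\varrho A$ with $\varrho=1-n^{-2}$, keeping $B$ and $C$. The new system is minimal and Schur stable. By (1), $\Gamma_\ell$ changes by a factor between $\varrho^\ell$ and $\varrho^{-\ell}$. For $n\le\ell\le2n$, the change is $O(\lambda^7/n)=O(1/\lambda)$. ∎

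### B. Hardness of periodic programs

A Label Cover instance is a simple bipartite graph on $V\cup W$, with a map $\pi_{vw}:\Sigma\to\Sigma'$ on each edge $v\sim w$. Labels $\alpha(v)\in\Sigma$ and $\beta(w)\in\Sigma'$ satisfy this edge if $\pi_{vw}(\alpha(v))=\beta(w)$. We use the following standard consequence of the PCP theorem and parallel repetition.

**Theorem 9** ([16], [17]). *For every $\delta>0$, there are finite alphabets $\Sigma,\Sigma'$ and integers $d,d'$ with the following property. Among instances with all degrees in $W$ equal to $d$ and all degrees in $V$ equal to $d'$, it is NP-hard to distinguish those where some labeling satisfies every edge (YES) from those where every labeling satisfies at most a fraction $\delta$ (NO).*

Both reductions below assign a frequency to each element of $\mathcal I=V\times\Sigma$. Embeddings with distinct sums were used for circulant graphs in [18].

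Let $\mathcal K=-\mathcal K\subset\mathbb Z^{\mathcal I}$ contain $0$ and consist of polynomially many vectors of bounded $1$-norm. Choose integers $\omega_i\in[0,|\mathcal K|^2]$ successively so that the numbers $\mathbf k^\top\omega$, $\mathbf k\in\mathcal K$, are distinct. This is possible because each pair in $\mathcal K$ excludes at most one value, at its last differing coordinate. Set $P=1+2\max_{\mathcal K}|\mathbf k^\top\omega|$ and $\theta(t)=2\pi t\omega/P$.

We write $\langle\cdot,\cdot\rangle$, $|\cdot|_1$ and $|\cdot|_2$ for the inner product and norms defined by *averaging* over one period. The sequences $e^{\mathrm i\mathbf k^\top\theta(t)}$, $\mathbf k\in\mathcal K$, are then orthonormal. The projection onto any symmetric set of these frequencies is a real symmetric circulant matrix. We specify periodic programs by their circulant matrices $F,G_i,G'_j$.

The first reduction combines Feige's partition construction [17] with the random-sign test of [9]. It avoids the linear subspace constraints used in [9], which a plain program cannot impose directly.

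**Proposition 10.** *For every $c\in[1,\pi/2)$, there is $\delta>0$ such that each instance in Theorem 9 yields a plain program of polynomial size and a number $J_0\ge1$, with $J^*\ge J_0$ in the YES case and $J^*\le J_0/c$ in the NO case.*

*Proof.* Fix a large integer $k$ and let $\delta=k^{-5}$. Draw a uniform vertex $w\in W$. Then draw, uniformly and independently, neighbors $v_1,\dots,v_k$ of $w$, a map $\tau:\Sigma'\to\{1,\dots,k\}$, and signs $\sigma_{j,\alpha}$. For $x\in\mathbb R^{\mathcal I}$, set
$$Z(x)=\sum_{j=1}^k\ \sum_{\alpha:\ \tau(\pi_{v_jw}(\alpha))=j}\sigma_{j,\alpha}x_{v_j,\alpha}.$$
Let the $S$ rows of a matrix $M$ list these linear forms over all equally likely outcomes. The number $S\ge|V|$ is polynomial.

We first show that, in the NO case,
$$\mathbb E|Z(x)|\le b_k\|x\|_2/\sqrt{|V|},\qquad\text{where }b_k\to\sqrt{2/\pi}\text{ as }k\to\infty.\tag{10}$$
Normalize $\|x\|_2^2=|V|$, so that $\mathbb EZ^2=\mathbb E_v\|x_v\|_2^2=1$. Condition on $w,v_1,\dots,v_k$. Grouping terms by $\beta=\pi_{v_jw}(\alpha)$ writes $Z$ as a sum of independent symmetric variables $Z_\beta$. Their characteristic functions at $t$ are $1-\psi_\beta$, where
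$$\psi_\beta=\frac1k\sum_j\psi_{j,\beta},\qquad\psi_{j,\beta}=1-\prod_{\alpha\in\pi_{v_jw}^{-1}(\beta)}\cos(tx_{v_j,\alpha}).$$
With $q_j(\beta)=\sum_{\alpha\in\pi_{v_jw}^{-1}(\beta)}x_{v_j,\alpha}^2$, we have $0\le\psi_{j,\beta}\le\min\{2,t^2q_j(\beta)/2\}$. Since $|1-\psi_\beta|\le1$ and $|e^{-\psi_\beta}-1+\psi_\beta|\le\psi_\beta^2/2$,
$$\prod_\beta(1-\psi_\beta)\ge e^{-\sum_\beta\psi_\beta}-\min\Big\{2,\ \frac12\sum_\beta\psi_\beta^2\Big\}.\tag{11}$$

We now remove the conditioning. By Jensen's inequality, the exponential has mean at least $e^{-t^2/2}$. The event that some $\|x_{v_j}\|_2^2$ exceeds $k^2$ has probability at most $1/k$, so it contributes at most $2/k$ to the error term. Outside this event, expand $\frac12\sum_\beta\psi_\beta^2$. The diagonal terms contribute at most $t^2/(2k)$.

For the off-diagonal terms, label each $v$ with probabilities $x_{v,\alpha}^2/\|x_v\|_2^2$, or arbitrarily if $x_v=0$. Label each $w$ by projecting an independent such label of a random neighbor. The expected fraction of satisfied edges is at most $\delta$. Thus, for $j\ne j'$, the expectation of $\sum_\beta q_j(\beta)q_{j'}(\beta)$ outside the above event is at most $k^4\delta$. The off-diagonal terms therefore contribute at most $t^4/(8k)$.

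Altogether, (11) gives $\mathbb E\cos(tZ)\ge e^{-t^2/2}-(2+t^2+t^4)/k$. We also have $1-\mathbb E\cos(tZ)\le\min\{t^2/2,2\}$. Consequently,
$$\mathbb E|Z|=\frac2\pi\int_0^\infty\frac{1-\mathbb E\cos(tZ)}{t^2}\,dt\le\frac2\pi\int_0^\infty\min\Big\{\frac{t^2}2,\ 2,\ 1-e^{-t^2/2}+\frac{2+t^2+t^4}k\Big\}\frac{dt}{t^2}.$$
Call the last expression $b_k$. Dominated convergence proves (10).

Next, fix a Fejér mean $\varphi$ of the square wave, of degree $H$. It has mean zero, satisfies $|\varphi|\le1$, and has mean square $\mu^2$ arbitrarily close to $1$. Let $\mathcal K=\{j\mathbf e_i:i\in\mathcal I,\ |j|\le H\}$, where the $\mathbf e_i$ are unit vectors. Let $\Pi_i$ project onto the frequencies $j\mathbf e_i$ with $j\neq0$. Define the plain program by $G_r=\sum_iM_{ri}\Pi_i$.

Since the $G_r$ are symmetric, $J$ is the support function of $\mathbb X$. Hence
$$J^*=\max_{\xi,\xi'\in\mathbb X}\xi^\top\xi'=\Big(\max_{\|\xi\|_2=1}J(\xi)\Big)^2 .$$
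In the NO case, apply (10) to $x(t)=((\Pi_i\xi)_t)_{i\in\mathcal I}$ for each $t$. As $\sum_t\|x(t)\|_2^2\le\|\xi\|_2^2$, we obtain $J^*\le b_k^2S^2P/|V|$.

In the YES case, take a satisfying labeling and $\xi_t=\sum_v\varphi(\theta_{v,\alpha(v)}(t))$. Then $\|\xi\|_2^2=\mu^2P|V|$. Each row selects exactly one summand, namely the one with $j=\tau(\beta(w))$. Since $|\varphi|\ge\varphi^2$, we get $J(\xi)\ge SP\mu^2$. Thus $J^*\ge J_0:=\mu^2S^2P/|V|$. The ratio $\mu^2/b_k^2$ exceeds $c$ for large $H$ and $k$. ∎

The additional constraint $\|Fy\|_\infty\le1$ allows us to suppress frequencies that combine inconsistent labels. This makes the gap arbitrarily large.

**Proposition 11.** *If the program need not be plain, the conclusion of Proposition 10 holds for every $c\ge1$.*

*Proof.* Define
$$\mathcal I_{w,\beta}=\{(v,\alpha):v\sim w,\ \pi_{vw}(\alpha)=\beta\},\qquad\mathcal I_w=\bigcup_\beta\mathcal I_{w,\beta}.$$
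Let $\mathcal K$ consist of the vectors with entries in $\{0,\pm1\}$ that are supported in some $\mathcal I_w$. Its size is polynomial because $|\mathcal I_w|=d|\Sigma|$ is constant. Call $\mathbf k\in\mathcal K$ *forbidden* if its support meets both $\mathcal I_{w,\beta}$ and $\mathcal I_{w,\beta'}$ for some $w$ and $\beta\ne\beta'$. Let $F$ be $|\mathcal K|$ times the projection onto the forbidden frequencies.

Let $\Pi_v$ and $\Pi_{w,\beta}$ project onto the frequencies $\pm\mathbf e_i$ with $i\in\{v\}\times\Sigma$ and $i\in\mathcal I_{w,\beta}$, respectively. Set
$$G_w=\sum_{v\sim w}\Pi_v=\sum_\beta\Pi_{w,\beta},\qquad G'_v=\Pi_v.$$
Then $J(\xi)=d'P\sum_v|\Pi_v\xi|_1$.

*YES case.* The multilinear extension of $\operatorname{sign}(\sigma_1+\dots+\sigma_d)$ from $\{\pm1\}^d$ is bounded by $1$ on $[-1,1]^d$. Its linear coefficients equal $\mathbb E|\sum\sigma_j|/d\ge1/\sqrt{3d}$, by Khintchine's inequality. Given a satisfying labeling, let $y^w_t$ be its value at $(\cos\theta_{v,\alpha(v)}(t))_{v\sim w}$. No forbidden frequency occurs, so $Fy^w=0$. Since $|\cos\theta_i(\cdot)|_1\ge1/2$, the point $\xi=\sum_wG_wy^w$ gives
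$$J^*\ge J_0:=d'P|W|\sqrt{d/12}.$$
We may assume $|W|\ge2$, so that $J_0\ge1$.

*NO case.* We claim that, for each $w$,
$$\|y\|_\infty\le1,\ \|Fy\|_\infty\le1\quad\Longrightarrow\quad\sum_\beta|\Pi_{w,\beta}y|_2\le4.\tag{12}$$
Let $\hat y(\mathbf k)$ denote the Fourier coefficients of $y$. Using a Riesz product, as in the theory of Sidon sets [19], define for $\vartheta\in\mathbb R^{\mathcal I_w}$
$$Y(\vartheta)=\frac1P\sum_{t=0}^{P-1}y_t\prod_{i\in\mathcal I_w}\big(1+\cos(\vartheta_i-\theta_i(t))\big)=\sum_{\mathbf k\in\{0,\pm1\}^{\mathcal I_w}}2^{-\|\mathbf k\|_1}\hat y(\mathbf k)e^{\mathrm i\mathbf k^\top\vartheta}.$$
The product is nonnegative and has mean one over $t$, so $|Y|\le1$. Forbidden coefficients have modulus at most $1/|\mathcal K|$. Deleting the terms that meet two of the sets $\mathcal I_{w,\beta}$ thus leaves a function $\hat y(0)+\sum_\beta Y_\beta$ bounded by $2$.

The functions $Y_\beta$ are real, have mean zero, and depend on disjoint sets of variables. Their oscillations (maximum minus minimum) therefore sum to at most $4$. The root mean square of $Y_\beta$ is at most half its oscillation. By Parseval's identity, it is at least $\frac12|\Pi_{w,\beta}y|_2$. This proves (12).

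Now let $\xi=\sum_wG_wy^w\in\mathbb X$. Choose $\zeta^v$ in the range of $\Pi_v$ with $|\zeta^v|_2=1$ and $\langle\zeta^v,\xi\rangle=|\Pi_v\xi|_2$, and put $\zeta=\sum_v\zeta^v$. By (12),
$$\sum_v|\Pi_v\xi|_1\le\langle\zeta,\xi\rangle=\sum_{w,\beta}\langle\Pi_{w,\beta}\zeta,\Pi_{w,\beta}y^w\rangle\le4\sum_w\max_\beta|\Pi_{w,\beta}\zeta|_2 .$$
Give $v$ the label $\alpha$ with probability equal to the energy of $\zeta^v$ at the frequencies $\pm\mathbf e_{v,\alpha}$. Give $w$ a maximizing label $\beta$. The expected number of satisfied edges is $\sum_w\max_\beta|\Pi_{w,\beta}\zeta|_2^2$, which is at most $\delta d|W|$. Cauchy–Schwarz now yields
$$J^*\le4d'P|W|\sqrt{\delta d}=\sqrt{192\,\delta}\,J_0 .$$
Choosing $\delta=1/(192c^2)$ completes the proof. ∎

### C. Hardness of the controllability constant

**Theorem 12.** *Fix $\varepsilon\in(0,1)$ and let $s=\lfloor n^{1-\varepsilon}\rfloor$. For rational, minimal, Schur stable systems, computing a $(c,s)$-estimate is NP-hard*

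1. *for $m=p=1$ and every fixed $c\in[1,\pi/2)$;*
2. *for $m=1$, $p=2$ and every fixed $c\ge1$.*

*This holds whether the input is a realization, or the order together with a noise-free trajectory whose input is persistently exciting of order $3(n+s)+n$.*

*Proof.* Choose $c'>c$, with $c'<\pi/2$ in the first case. Apply Proposition 10 or 11 with the factor $c'$. Let $\lambda$ be a sufficiently large polynomial bound on the size of the program. Round its polynomials to rational ones within $\lambda^{-9}$ in the $1$-norm, keeping a plain program plain. This takes polynomial time and changes $J^*$ by $O(1/\lambda)$, since rescaling the $y^i$ by $1+\lambda^{-9}$ absorbs the change in $f$.

Now apply Proposition 8. Any $(c,s)$-estimate for the resulting system satisfies
$$\hat\Gamma\ge J_0-O(1/\lambda)\quad\text{(YES)},\qquad\hat\Gamma\le(c/c')J_0+O(1/\lambda)\quad\text{(NO)}.$$
Since $J_0\ge1$, it distinguishes the two cases for large $\lambda$.

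Finally, a unit impulse preceded and followed by $L-1$ zeros is persistently exciting of order $L$. Its response can be computed exactly in time polynomial in $L$ and the encoding length of the realization. This gives the statement for data. ∎

By monotonicity, Theorem 12 covers every smaller padding, including $s=0$. Since (1) is invariant under transposition of the system, the second statement also holds for realizations with two inputs and one output. Thus, unless P = NP, no polynomial-time method can remove the dependence on $n$ from the factor obtained through [11].

The SISO case is different. There, $\Gamma_n$ is the $\infty\to1$ norm of $\Psi_n^{-1}A^n\Phi_n^{-1}$, so semidefinite programming gives a $(1.783,0)$-estimate [8]. A second sensor is enough to destroy constant-factor approximability.

## V. Example

In this section, we show that the dependence on the padding in Theorem 4 is sharp up to a constant. Consider $x_{t+1}=ax_t+u_t$, $y_t=x_t$, with $0<a<1$. From (1) and (2),
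$$\Gamma_\ell=a^\ell,\qquad\gamma_\ell=a^\ell\frac{1-a^2}{1-a^{2\ell}}.$$
As $a\to0$, the ratio $\bar\Gamma_\ell/\Gamma_\ell$ tends to $\ell$. Hence the least-squares estimate has no window-independent guarantee when both constants use the same window.

For $s\ge1$, the choice $a^2=s/(s+2)$ gives
$$\frac{\gamma_{\ell+s}}{\Gamma_\ell}\ge a^s(1-a^2)\ge\frac{2}{e(s+2)}.$$
So, for every $\ell$ and every $s\ge1$, the coefficient in (3) is optimal up to a factor of at most $e\pi$.

## VI. Conclusion

We have shown that overestimating the order changes the complexity of obtaining the controllability constant needed in [1]. With noise-free data and fixed numbers of channels, linear padding gives a valid constant within an order-independent factor by least squares. With padding $n^{1-\varepsilon}$, the same task is NP-hard already for stable systems with one input and two outputs. Two questions remain open: the complexity for paddings between these regimes, such as $n/\log n$, and the exact SISO approximation threshold, which lies between $\pi/2$ and $K_G$ unless P = NP.
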